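\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Ground State Factorization and the Area Law]
{Short Proofs of Ground State Factorization and an Entropy Area Law
for Gapped Chains with Bounded Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ground State, Hastings Factorization, Entropy Area Law,
Unbounded Hamiltonians, Quantum Zeno Effect}

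\begin{document}

\begin{abstract}
We consider finite chains with possibly unbounded on-site terms, uniformly
bounded nearest neighbor interactions and a unique gapped ground state.
Extending work of Hastings, Ali showed that the ground state projection is
exponentially close to a product of three operators, supported to the left
of a cut, to its right and around it. He assumed that the interactions have
bounded commutators with the on-site terms. We give a short self-contained
proof that needs no such assumption. It rests on a form of the quantum Zeno
effect: on the ground state, the time evolution of a half chain can be
imitated by a contraction supported near its end.

We then prove the area law under the sole further assumption that the single
site entropies are uniformly bounded. This removes the low-rank hypothesis
from Ali's area law.
\end{abstract}

\maketitle

\section{Introduction}
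How much of a quantum chain must be handled jointly in order to recognize its
ground state? For gapped spin chains, Hastings \cite{Hastings} showed that it
suffices to test the two halves separately and then a window around the cut.
More precisely, the ground state projection $P$ satisfies
\begin{equation}\label{eq:intro}
    \|O_BO_LO_R-P\|\leq Ce^{-cl},
\end{equation}
where $O_L$ and $O_R$ act on the two halves and $O_B$ acts within distance $l$
of the cut. From this he derived the area law: the entropy of a half chain is
bounded independently of its length.

Ali \cite{Ali} carried both results over to infinite-dimensional sites with
unbounded on-site terms and bounded nearest neighbor interactions. His main
theorem \cite[Theorem 4.11]{Ali} is \eqref{eq:intro}, for a unique gapped
ground state and under a bound on the commutators between interactions and
on-site terms. His area law \cite[Theorem 4.18]{Ali} assumes in addition a
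bound on the single site entropies, and a rate of low-rank approximation for a
state built from $O_BO_LO_R$ \cite[Assumption 4.16]{Ali}. We prove both
theorems by shorter arguments that use neither the commutator bound nor the
low-rank hypothesis (Theorems \ref{thm:fact} and \ref{thm:area}).

The proofs of \eqref{eq:intro} known to us
\cite{Hastings, HMNS, Matsui, Ali, Ukai} share one plan. The Hamiltonian is
split into three parts, and each part is averaged along the dynamics. A
commutator estimate shows that the averages nearly annihilate the ground state.
They are then replaced by local operators $M_L$, $M_B$, $M_R$, and the dynamics
generated by these is localized in turn. We construct none of these operators
and work with the original dynamics throughout. The main step is Lemma
\ref{lemma:zeno}: the evolution of a half chain acts on the ground state almost
as a local contraction does. We let $O_L$ and $O_R$ project onto vectors with
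the same property. On such vectors $e^{\ii tH}$ acts almost locally, and hence
so does its time average, which is close to $P$.

Several ingredients are borrowed. Following a path of eigenvectors by the Zeno
effect, with evolution for a random time in place of measurement, is the method
of Boixo, Knill and Somma \cite{BKS}. The closest precedent for Lemma
\ref{lemma:zeno} is due to De Roeck and Sch\"utz \cite{DRS}, who replace
successive ground state projections along a gapped path by local operators.
They take a bounded number of steps. We take exponentially many, which yields a
contraction, and our path is the orbit of the ground state under a half chain
Hamiltonian. The use of spectral cutoffs for $O_L$, $O_R$, the device that
makes $O_B$ positive, and the argument of Section \ref{sec:relent} come from
\cite{Hastings}; see also \cite{HMNS}.

The low-rank hypothesis is replaced by a variational estimate (Lemma
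\ref{lemma:tail}), which bounds the entropy at a cut in terms of the largest
Schmidt coefficient and the entropy of one adjacent site. For
finite-dimensional sites, Anshu, Harrow and Soleimanifar \cite{AHS} showed that
a gap limits the spread of the Schmidt coefficients. A variational proof of
such a bound is given in \cite[Section 3.1]{OpenAI}, on the way to an area law
in two dimensions. It uses the same cancellation as we do, of the terms that do
not cross the cut. These bounds depend on the site dimension, as does the much
sharper one-dimensional area law of \cite{AKLV}. Area laws for certain bosonic
and gauge models, including models with unbounded interactions, are proved in
\cite{ATBSW, KK}.

Section \ref{sec:notation} fixes notation and Section \ref{sec:entropy} lists
the entropy inequalities we need. Section \ref{sec:main} contains the proofs.
The proof of \eqref{eq:intro} lies entirely in Section \ref{sec:fact}. Section
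\ref{sec:summary} discusses the assumptions and the limits of the method.

\section{Notation}\label{sec:notation}
Let $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_d$ be a tensor
product of separable complex Hilbert spaces. To avoid special cases at the ends
of the chain, we put $\mathcal H_k=\mathbb C$ for all other $k\in\mathbb Z$.
Intervals of sites are subsets of $\mathbb Z$, and $I^{+n}$ is the interval $I$
enlarged by $n$ sites on each side. An operator is \emph{supported} on $I$ if
it is an operator on the sites of $I$ tensored with the identity. A
\emph{contraction} is an operator of norm at most $1$. Derivatives and
integrals of operator-valued functions are taken in the strong sense.

For a unit vector $\psi\in\mathcal H$, we write $\rho_I$ for its reduced
density operator on $I$, and $\rho_{\leq k}$, $\rho_{>k}$ for those of the two
half chains at the cut $(k,k+1)$. Every $\phi\in\mathcal H$ has a Schmidt
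decomposition $\phi=\sum_is_i\,v_i\otimes w_i$ at this cut, with
$s_1\geq s_2\geq\dots$ and orthonormal systems $(v_i)$, $(w_i)$. The $s_i$ are
the singular values of $\phi$, regarded as a Hilbert--Schmidt operator. Hence a
contraction acting on one half increases none of them, and the overlap of
$\phi$ with a unit product vector is at most $s_1$. For $\phi=\psi$, the
$s_i^2$ are the eigenvalues of both $\rho_{\leq k}$ and $\rho_{>k}$.

\section{Entropy Inequalities}\label{sec:entropy}
Let $S(\rho)=-\tr[\rho\log\rho]$, with the natural logarithm. We use two
standard facts about disjoint sets of sites $I$, $I'$ of finite entropy. The
first is subadditivity \cite{AL},
$S(\rho_{I\cup I'})\leq S(\rho_I)+S(\rho_{I'})$. The second is the monotonicity
of relative entropy \cite{Lindblad} under a measurement with two outcomes. If
$0\leq O\leq\id$ acts on $I\cup I'$, $p=\tr[\rho_{I\cup I'}O]$ and
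$q=\tr[(\rho_I\otimes\rho_{I'})O]$, then
\begin{equation}\label{eq:dpi}
    S(\rho_I)+S(\rho_{I'})-S(\rho_{I\cup I'})
    \geq p\log\frac pq+(1-p)\log\frac{1-p}{1-q}
    \geq p\log\frac1q-\log2.
\end{equation}
We also express entropy through truncation errors.

\begin{lemma}\label{lemma:ent}
Let $\rho$ be a density operator with eigenvalues $p_1\geq p_2\geq\dots$, and
put $F_\rho(r):=\sum_{i>r}p_i$ for real $r\geq1$. Then
\[
    \int_0^\infty F_\rho(e^x)\dd x\leq S(\rho)
    \leq1+2\int_0^\infty F_\rho(e^x)\dd x.
\]
\end{lemma}

\begin{proof}
The integral equals $\sum_ip_i\log i$. The lower bound follows from
$p_i\leq1/i$. The upper bound is Gibbs' inequality
$S(\rho)\leq-\sum_ip_i\log q_i$ for the distribution $q_i=6/(\pi i)^2$.
\end{proof}

\section{Ground State Factorization and Entropy}\label{sec:main}

\subsection{Ground State Projection}\label{sec:fact}
The following assumption is in force from now on.

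\begin{assumption}\label{ass:op}
The Hamiltonian is $H=\sum_{k=1}^dh_k+\sum_{k=1}^{d-1}\Phi_k$, with the
following properties.
\begin{enumerate}
    \item (On-Site Terms). Each $h_k$ is a self-adjoint, possibly unbounded
    operator on $\mathcal H_k$.
    \item (Interactions). Each $\Phi_k$ is self-adjoint and supported on
    $[k,k+1]$, and $\|\Phi_k\|\leq J$ for a constant $J>0$.
    \item (Gap). The bottom of the spectrum of $H$ is a simple eigenvalue, at
    distance at least $\Delta>0$ from the rest of the spectrum.
\end{enumerate}
We write $\psi$ for the normalized ground state and $P$ for the projection onto
it.
\end{assumption}

\begin{remark}
This is \cite[Assumption 4.1]{Ali} without its commutator condition, with all
on-site terms at site $k$ collected in $h_k$. As usual, $\sum_kh_k$ is the
generator of $\bigotimes_ke^{\ii th_k}$. It is bounded below because $H$ is.
Hence each $h_k$ is bounded below, and $\dom(H)=\bigcap_k\dom(h_k)$.
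\end{remark}

After shifting and rescaling $H$, and decreasing $\Delta$ if necessary, we have
\[
    J=1,\qquad\Delta\leq1,\qquad H\psi=0,\qquad H\geq\Delta(\id-P).
\]
Terms $h_k$, $\Phi_k$ not yet defined are zero. For a finite or infinite
interval $I$, let $H_I$ be the sum of the $h_k$ with $k\in I$ and the $\Phi_k$
with $k,k+1\in I$. For half chains we write $H_{\leq a}$ and $H_{>a}$.

\begin{lemma}\label{lemma:energy}
For every interval $I$, the operator $A=H_I-\inf\spec H_I$ satisfies
$\|A\psi\|\leq4$.
\end{lemma}

\begin{proof}
Write $H=A+A'+W$, where $A'$ is supported outside $I$ and $W$ consists of at
most two interactions. Then $\inf\spec A'=\inf\spec(A+A')\geq-2$. So $A$ and
$A'+2$ are positive and act on different tensor factors, and
$\|A\psi\|\leq\|(A+A'+2)\psi\|=\|(2-W)\psi\|\leq4$.
\end{proof}

Fix an integer $n\geq1$ and put
\[
    T:=n/24,\qquad\kappa:=\lfloor n\Delta/48\rfloor,\qquad
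    \varepsilon:=2^{-\kappa},\qquad\delta:=10(1+T^2)\sqrt\varepsilon.
\]
Both $\varepsilon$ and $\delta$ decay exponentially in $n$. Let $\mu$ be the law
of a sum of $\kappa$ independent variables, each uniform on
$[-2/\Delta,2/\Delta]$. It is supported on $[-T,T]$. Its Fourier transform at
$E\geq\Delta$ has modulus
$|\sin(2E/\Delta)/(2E/\Delta)|^\kappa\leq\varepsilon$, so the spectral theorem
gives
\begin{equation}\label{eq:filter}
    \Big\|\int e^{\ii tH}\dd\mu(t)-P\Big\|\leq\varepsilon.
\end{equation}

The next lemma is a standard form of the Lieb--Robinson bound
\cite{LR, NS, Osborne}. We include its proof.

\begin{lemma}\label{lemma:lr}
Let $G$ be $H$ or a half chain Hamiltonian, and let $X$ be supported on a
finite interval $I$, with $\|X\|\leq2$. Let $G_m$ be the sum of the terms of
$G$ inside $I^{+m}$. For $|t|\leq T$,
\begin{align}
    \|e^{\ii tG}Xe^{-\ii tG}-e^{\ii tG_n}Xe^{-\ii tG_n}\|
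    &\leq2^{-n}\|X\|\leq\varepsilon\|X\|,\label{eq:lr1}\\
    \|e^{\ii tG}e^{-\ii t(G-X)}-e^{\ii tG_n}e^{-\ii t(G_n-X)}\|
    &\leq\varepsilon\qquad\text{if }X=X^*.\label{eq:lr2}
\end{align}
In both lines the second operator is supported on $I^{+n}$.
\end{lemma}

\begin{proof}
Put $X_m(t)=e^{\ii tG_m}Xe^{-\ii tG_m}$ for $m\geq0$, and $X_{-1}=0$. Apart
from on-site terms outside $I^{+m}$, which do not affect $X_m$, the operators
$G_{m+1}$ and $G_m$ differ by a sum $W_m$ of at most two interactions. This sum
commutes with $X_{m-1}(s)$. For $t\geq0$, Duhamel's formula therefore gives
\[
    \|X_{m+1}(t)-X_m(t)\|\leq\int_0^t\|[W_m,X_m(s)]\|\dd s
    \leq4\int_0^t\|X_m(s)-X_{m-1}(s)\|\dd s,
\]
and likewise for $t<0$. By induction,
$\|X_m(t)-X_{m-1}(t)\|\leq\|X\|(4|t|)^m/m!$. For $m>n$ this is at most
$\|X\|(4eT/m)^m\leq2^{-m}\|X\|$. Summing over $m>n$ proves \eqref{eq:lr1}.

Call the two unitaries in \eqref{eq:lr2} $U$ and $\tilde U$. The derivative of
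$\tilde U^*U$ is $\ii\tilde U^*(e^{\ii tG}Xe^{-\ii tG}-X_n(t))U$. Hence
$\|U-\tilde U\|\leq2T\,2^{-n}\leq2^{-n/2}\leq\varepsilon$.
\end{proof}

We come to the main step. The ground state can be dragged along its orbit under
a half chain Hamiltonian by projecting onto closely spaced points of that orbit.
Each of these projections can be carried out locally.

\begin{lemma}\label{lemma:zeno}
Let $A=H_{\leq a}$ or $A=H_{>a}$. There is a strongly continuous family of
contractions $u(t)$, $|t|\leq T$, supported on $[a-2n,a+1+2n]$, such that
\[
    \|e^{\ii tA}\psi-u(t)\psi\|\leq\delta.
\]
\end{lemma}

\begin{proof}
Adding a constant to $A$ only changes a phase, so we may assume
$\inp\psi{A\psi}=0$. This choice of constant minimizes $\|A\psi\|$, so
$\|A\psi\|\leq4$ by Lemma \ref{lemma:energy}. Since
$|e^{-\ii x}-1+\ii x|\leq x^2/2$,
\begin{equation}\label{eq:zeno}
    |\inp\psi{e^{-\ii\tau A}\psi}-1|\leq8\tau^2.
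\end{equation}
For $|r|,|s|\leq T$ put
\[
    \psi_r:=e^{\ii rA}\psi,\qquad
    V(r,s):=e^{\ii rA}\,e^{\ii sH}e^{-\ii s(H-\Phi_a)}\,e^{-\ii rA}.
\]
By \eqref{eq:lr2} followed by \eqref{eq:lr1}, $V(r,s)$ is within $2\varepsilon$
of a unitary $\tilde V(r,s)$ that is supported on $[a-2n,a+1+2n]$ and strongly
continuous in $(r,s)$. The groups generated by $A$ and by
$H-\Phi_a=H_{\leq a}+H_{>a}$ commute, and $H\psi=0$. Therefore
\[
    V(r+\tau,s)V(r,s)^*\psi_r
    =e^{\ii(r+\tau)A}\,e^{\ii sH}e^{-\ii\tau A}\psi.
\]
By \eqref{eq:filter}, the average of the right side over $s$ is within
$\varepsilon$ of $\inp\psi{e^{-\ii\tau A}\psi}\,\psi_{r+\tau}$. In view of
\eqref{eq:zeno}, the local contraction
\[
    \int\tilde V(r+\tau,s)\tilde V(r,s)^*\dd\mu(s)
\]
thus maps $\psi_r$ to within $5\varepsilon+8\tau^2$ of $\psi_{r+\tau}$.

Take $N=\lceil\varepsilon^{-1/2}\rceil$ and $\tau=t/N$. Let $u(t)$ apply these
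contractions in turn for $r=0,\tau,\dots,(N-1)\tau$. The errors add up to at
most $5N\varepsilon+8T^2/N\leq\delta$.
\end{proof}

\begin{theorem}[Factorization]\label{thm:fact}
Under Assumption \ref{ass:op} there are $C,c>0$, depending only on $\Delta/J$,
with the following property. For every $j$ and every integer $l\geq1$ there are
orthogonal projections $O_L$, $O_R$, supported on the sites $\leq j$ and $>j$
respectively, and an operator $0\leq O_B\leq\id$ supported on $[j-l+1,j+l]$,
such that
\[
    \|O_BO_LO_R-P\|\leq\gamma_l:=Ce^{-cl}.
\]
Moreover, $\|O_L\psi-\psi\|\leq\gamma_l$ and $\|O_R\psi-\psi\|\leq\gamma_l$.
\end{theorem}

Replacing $l$ by $3l+3$ gives \cite[Theorem 4.11]{Ali}. The prefactor there is
written $C_4J^2$, but $C_4$ itself depends on $J$, so the two forms agree.

\begin{proof}
For $l<6$, identity operators will do if $C$ is large. Otherwise let
$n=\lfloor(l-2)/4\rfloor$, so that $B:=[j-4n-1,j+4n+2]$ lies in $[j-l+1,j+l]$.
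Put $a=j-2n-1$, $b=j+2n+1$, $A_L=H_{\leq a}$ and $A_R=H_{>b}$. Then
$H-\Phi_a-\Phi_b=A_L+H_{[a+1,b]}+A_R$. So \eqref{eq:lr2}, with
$X=\Phi_a+\Phi_b$, provides strongly continuous unitaries $U_B(t)$ supported on
$B$ with
\begin{equation}\label{eq:split}
    \|e^{\ii tH}-U_B(t)e^{\ii tA_L}e^{\ii tA_R}\|\leq\varepsilon,
    \qquad|t|\leq T.
\end{equation}
Lemma \ref{lemma:zeno}, applied to $A_L$ and $A_R$, provides contractions
$u_L(t)$ supported on $[j-4n-1,j]$ and $u_R(t)$ supported on $[j+1,j+4n+2]$.
Define a contraction supported on $B$ by
\[
    K:=\int U_B(t)u_L(t)u_R(t)\dd\mu(t).
\]

The operator $Z_L(t):=e^{\ii tA_L}-u_L(t)$ is supported on the sites $\leq j$.
Let $O_L$ be the spectral projection of $Y_L:=\int Z_L(t)^*Z_L(t)\dd\mu(t)$ for
the interval $[0,\delta]$. Since $\inp\psi{Y_L\psi}\leq\delta^2$, Markov's
inequality gives $\|O_L\psi-\psi\|\leq\sqrt\delta$. For a unit vector $\xi$ in
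the range of $O_L$, the Cauchy--Schwarz inequality gives
$\int\|Z_L(t)\xi\|\dd\mu(t)\leq\sqrt\delta$. Define $Z_R$ and $O_R$ in the same
way. Then $Q:=O_LO_R$ is the projection onto the intersection of the two ranges.

Now combine \eqref{eq:filter}, \eqref{eq:split} and the identity
\[
    e^{\ii tA_L}e^{\ii tA_R}-u_L(t)u_R(t)=e^{\ii tA_R}Z_L(t)+u_L(t)Z_R(t).
\]
This yields $\|(K-P)Q\|\leq2\varepsilon+2\sqrt\delta\leq4\sqrt\delta$. As
$\|PQ-P\|=\|Q\psi-\psi\|\leq2\sqrt\delta$, we obtain
\[
    \|KQ-P\|\leq6\sqrt\delta.
\]

Finally, put $O_B:=K^*K$. The last two bounds give
$\|K\psi-\psi\|\leq8\sqrt\delta$. Since $K$ is a contraction,
$\|K^*\psi-\psi\|^2\leq2\operatorname{Re}\inp\psi{\psi-K\psi}\leq16\sqrt\delta$.
Hence
\[
    \|O_BQ-P\|\leq\|K^*(KQ-P)\|+\|K^*\psi-\psi\|
    \leq6\delta^{1/2}+4\delta^{1/4},
\]
which decays exponentially in $l$.
\end{proof}

\subsection{Mutual Information Bounds}\label{sec:relent}
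The area law needs one more hypothesis, which is part of
\cite[Assumption 4.14]{Ali}.

\begin{assumption}\label{ass:smax}
There is $S_{\max}<\infty$ such that $S(\rho_{\{k\}})\leq S_{\max}$ for all $k$.
\end{assumption}

By subadditivity, an interval of $l$ sites then has entropy at most
$lS_{\max}$. Hastings' argument finds, near any cut, another cut with a large
Schmidt coefficient.

\begin{lemma}\label{lemma:overlap}
Under Assumptions \ref{ass:op} and \ref{ass:smax} there is an integer
$\Lambda$, depending only on $\Delta/J$ and $S_{\max}$, such that for every $j$
some $k\in[j+1,j+\Lambda]$ satisfies $\|\rho_{\leq k}\|\geq\gamma_\Lambda$.
\end{lemma}

\begin{proof}
Choose $l_0$ such that all $l\geq l_0$ satisfy $\gamma_l\leq1/6$ and
$\frac12\log\frac1{4\gamma_l}-\log2\geq cl/3$. Let
$M=\lfloor6S_{\max}/c\rfloor+1$ and $\Lambda=2^Ml_0$. Suppose that
$\|\rho_{\leq k}\|<\gamma_\Lambda$ for all $k\in[j+1,j+\Lambda]$.

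Apply Theorem \ref{thm:fact} at such a cut $k$, with $l_0\leq l\leq\Lambda$.
Let $\omega$ be either $P$ or $\sigma:=\rho_{\leq k}\otimes\rho_{>k}$. These
states have the same half chain marginals, so
$\tr[\omega(\id-O_LO_R)]\leq2\gamma_l^2$ in both cases. By the Cauchy--Schwarz
inequality,
\[
    |\tr[\omega O_B]-\tr[\omega P]|
    \leq\gamma_l+|\tr[\omega O_B(\id-O_LO_R)]|\leq3\gamma_l.
\]
Thus $\tr[PO_B]\geq1/2$ and
$\tr[\sigma O_B]\leq\|\sigma\|+3\gamma_l\leq4\gamma_l$. By \eqref{eq:dpi},
\begin{equation}\label{eq:mi}
    S(\rho_{[k-l+1,k]})+S(\rho_{[k+1,k+l]})-S(\rho_{[k-l+1,k+l]})\geq cl/3.
\end{equation}

For $0\leq i\leq M$, divide $[j+1,j+\Lambda]$ into blocks of length $l=2^il_0$,
and let $\Sigma_i$ be the sum of their entropies. For $i<M$, applying
\eqref{eq:mi} to the $\Lambda/(2l)$ consecutive pairs of blocks gives
$\Sigma_i-\Sigma_{i+1}\geq c\Lambda/6$. Hence
$\Lambda S_{\max}\geq\Sigma_0\geq Mc\Lambda/6$, contrary to the choice of $M$.
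\end{proof}

\subsection{Schmidt Coefficient Bounds}\label{sec:tail}
Fix a cut $(k,k+1)$. Let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues
of $\rho_{\leq k}$. In the notation of Lemma \ref{lemma:ent}, put
$F:=F_{\rho_{\leq k}}$ and $f:=F_{\rho_{\{k\}}}$. We bound $F$ in terms of $f$
by using the tail of a Schmidt decomposition as a trial vector. First we make
the single site $k$ finite-dimensional.

\begin{lemma}\label{lemma:trunc}
For every real $D\geq1$ there is an orthogonal projection $\Pi$ on
$\mathcal H_k$, of rank at most $D^2$, such that $\Pi\psi\in\dom(H)$ and
\[
    \eta:=\|\psi-\Pi\psi\|\leq\sqrt{f(D)}+8/D,\qquad
    \|\Pi H\Pi\psi\|\leq3\eta.
\]
\end{lemma}

\begin{proof}
Let $h=h_k-\inf\spec h_k$, and let $E_\nu$ be its spectral projection for
$[\nu-1,\nu)$, $\nu\in\mathbb N$. Let $e_1,e_2,\dots$ be orthonormal
eigenvectors of $\rho_{\{k\}}$, in order of decreasing eigenvalue. Let $\Pi$
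project onto the span of the vectors $E_\nu e_i$ with $\nu,i\leq D$.

Put $E=\sum_{\nu\leq D}E_\nu$, and let $\Pi_0$ project onto the span of the
$e_i$ with $i\leq D$. Then $E\Pi_0\psi$ lies in the range of $\Pi$, so Lemma
\ref{lemma:energy} gives
\[
    \eta\leq\|\psi-E\Pi_0\psi\|\leq\|\psi-\Pi_0\psi\|+\|\psi-E\psi\|
    \leq\sqrt{f(D)}+4/\lfloor D\rfloor.
\]
The range of $\Pi$ is spanned by finitely many eigenvectors of
$\lfloor h\rfloor$. Hence $\Pi$ commutes with $H-W$, where
$W:=h-\lfloor h\rfloor+\Phi_{k-1}+\Phi_k$ has norm at most $3$. In particular,
$\Pi$ preserves $\dom(H)$. Since $H\psi=0$, we get
$\Pi H\Pi\psi=-\Pi H(\id-\Pi)\psi=-\Pi W(\id-\Pi)\psi$.
\end{proof}

\begin{lemma}\label{lemma:tail}
Under Assumption \ref{ass:op}, normalized as above, there is an absolute
constant $C_1$ such that
\[
    S(\rho_{\leq k})\leq C_1(\Delta\lambda_1)^{-4}
    \big(1+S(\rho_{\{k\}})\big).
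\]
\end{lemma}

\begin{proof}
Put $g=\Delta\lambda_1\leq1$. Let $D\geq1$ and $r\geq D^6$ be real, and take
$\Pi$, $\eta$ from Lemma \ref{lemma:trunc}. Split the Schmidt decomposition
\[
    \Pi\psi=\sum_is_i\,v_i\otimes w_i=\phi_1+\phi_2+\phi_3
\]
according to $i\leq r/D^6$, $\ r/D^6<i\leq r$ and $i>r$. Every term lies in the
range of $\Pi$. We have $s_i^2\leq\lambda_i\leq1/i$ and
$\sum_i(\lambda_i-s_i^2)=\eta^2$. With $y:=\|\phi_3\|$, it follows that
\begin{equation}\label{eq:compare}
    y^2\leq1-\lambda_1,\qquad F(r)\leq y^2+\eta^2,\qquad
    \|\phi_2\|^2\leq F(r/D^6)-F(r).
\end{equation}

Since $\Pi\psi\in\dom(H)$, we have $v_i\in\dom(H_{\leq k})$ and
$w_i\in\dom(H_{>k})$ whenever $s_i>0$. So $\phi_1$, $\phi_2$, and therefore
$\phi_3$, belong to $\dom(H)$. The vector $\phi_3$ is orthogonal to
$H_{\leq k}(\phi_1+\phi_2)$ because the $w_i$ are orthogonal, and to
$H_{>k}(\phi_1+\phi_2)$ because the $v_i$ are. Also
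$\inp\psi{\phi_3}=\inp{\Pi\psi}{\phi_3}=y^2$. The gap now gives
\[
    gy^2\leq\Delta(y^2-y^4)\leq\inp{\phi_3}{H\phi_3}
    =\inp{\phi_3}{\Pi H\Pi\psi}-\inp{\phi_3}{\Phi_k\phi_2}
    -\inp{\phi_3}{\Pi\Phi_k\Pi\phi_1}.
\]
Expanding in matrix units on the range of $\Pi$ shows that $\Pi\Phi_k\Pi$ is a
sum of at most $D^4$ product operators. So $\Pi\Phi_k\Pi\phi_1$ has norm at
most $1$ and Schmidt rank at most $r/D^2$, and its Schmidt coefficients sum to
at most $\sqrt r/D$. Each Schmidt coefficient of $\phi_3$ is at most
$1/\sqrt r$. The last inner product therefore has modulus at most $1/D$, and
\[
    gy^2\leq(3\eta+\|\phi_2\|)\,y+\frac1D
    \leq\frac{gy^2}2+\frac{9\eta^2+\|\phi_2\|^2}g+\frac1D.
\]
Together with \eqref{eq:compare} and the bound on $\eta$, this yields
\begin{equation}\label{eq:rec}
    g^2F(r)\leq2\big(F(r/D^6)-F(r)\big)+C_0\big(f(D)+1/D\big)
\end{equation}
with an absolute constant $C_0$.

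We absorb the difference on the right, in the spirit of the hole-filling trick
from elliptic regularity. Let $\theta=g^2/48$, insert $r=e^x$ and
$D=e^{\theta x}$, and integrate over $0\leq x\leq x_0$. Put
$\mathcal I=\int_0^{x_0}F(e^x)\dd x<\infty$. A change of variables gives
$\int_0^{x_0}F(e^{(1-6\theta)x})\dd x\leq\mathcal I/(1-6\theta)$. Using Lemma
\ref{lemma:ent} for $f$, we find
\[
    g^2\mathcal I\leq\frac{12\theta}{1-6\theta}\,\mathcal I
    +\frac{C_0}\theta\big(S(\rho_{\{k\}})+1\big).
\]
The coefficient of $\mathcal I$ on the right is at most $g^2/2$. Hence
$\mathcal I\leq96\,C_0\,g^{-4}(S(\rho_{\{k\}})+1)$. Let $x_0\rightarrow\infty$
and apply Lemma \ref{lemma:ent} to $\rho_{\leq k}$.
\end{proof}

\subsection{Area Law}
\begin{theorem}[Area Law]\label{thm:area}
Under Assumptions \ref{ass:op} and \ref{ass:smax} there is a constant
$C_{\mathrm{Area}}$, depending only on $\Delta/J$ and $S_{\max}$, such that
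\[
    S(\rho_{\leq j})\leq C_{\mathrm{Area}}\qquad\text{for all }1\leq j\leq d.
\]
\end{theorem}

\begin{proof}
Take $k$ from Lemma \ref{lemma:overlap}. The two halves at any cut have equal
entropy, so subadditivity and Lemma \ref{lemma:tail} give
\[
    S(\rho_{\leq j})=S(\rho_{>j})\leq S(\rho_{[j+1,k]})+S(\rho_{>k})
    \leq\Lambda S_{\max}+C_1(\Delta\gamma_\Lambda)^{-4}(1+S_{\max}).\qedhere
\]
\end{proof}

\section{Summary}\label{sec:summary}

\subsection*{Main Ingredients}
Theorem \ref{thm:fact} uses the gap only through \eqref{eq:filter}. Its other
inputs are the locality of the original dynamics and the bounded variance of a
half chain energy, which makes the loss in \eqref{eq:zeno} quadratic in the
step size. Only contractions and the bounded operators $Z_L^*Z_L$, $Z_R^*Z_R$
are averaged, and no unbounded operator is localized. This is why no commutator
bound is needed. The proof of Theorem \ref{thm:area} uses $O_B$ only as a
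measurement, so its effect on Schmidt ranks plays no role.

\subsection*{Scope of the Assumptions}
Dropping the commutator bound matters for Schr\"odinger operators. If
$h_k=-\partial_{x_k}^2+x_k^2$ and $\Phi_k$ is multiplication by a smooth
bounded function that depends on $x_k$, then $[h_k,\Phi_k]$ is a first order
differential operator and is unbounded. Such chains satisfy Assumption
\ref{ass:op} whenever they have a unique gapped ground state.

Assumption \ref{ass:smax} is necessary for an area law, because purity and
subadditivity give $S(\rho_{\{k\}})\leq S(\rho_{\leq k-1})+S(\rho_{\leq k})$.
It holds automatically if $\tr e^{-\beta(h_k-\inf\spec h_k)}\leq Z$ for some
$\beta>0$ and all $k$, as in the example just given. Indeed, Lemma
\ref{lemma:energy} and the Gibbs variational principle then give
$S(\rho_{\{k\}})\leq4\beta J+\log Z$.

\subsection*{Limitations}
Our bound on $C_{\mathrm{Area}}$ is doubly exponential in $S_{\max}$. No
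explicit constant is claimed in \cite{Ali}, but for finite-dimensional sites
far better ones are known \cite{Hastings, AKLV}. We use uniqueness of the
ground state and boundedness of the interactions, both of which are among the
stated hypotheses of the two theorems in \cite{Ali}. We bound the von Neumann
entropy and make no claim about R\'enyi entropies of order below $1$.

\end{document}
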